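\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\def\NN{{\mathbb{N}}}
\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The optimal rate of bilinear stabilization for a parabolic equation with degeneracy of order greater than two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a scalar open-loop control $p$ can drive the solutions of
\[
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,\qquad u(t,1)=0,\qquad t>0,\ x\in(0,1),
\]
towards a ground state solution when $\alpha>2$. In this range the free equation has no ground state, and the target is the ground state solution associated with a constant control $p_0>0$. For $\alpha<3/2$ and $p_0=0$, Cannarsa and Urbani obtained a doubly exponential rate $\exp(-\rho e^{\omega t})$, which was later improved to exact controllability. We prove that for $\alpha>2$ local stabilizability at this rate holds if and only if
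\[
\omega<\omega_*:=(\alpha-2)\sqrt{p_0}.
\]
More generally, a monotone superexponential rate $e^{-W(t)}$ can be achieved if and only if $\int_0^\infty W(t)e^{-\omega_*t}dt<\infty$. If the integral diverges, no solution other than the target converges at that rate, whatever the initial state in $L^2$ and the locally integrable control. In particular, the target cannot be reached in finite time from any other initial state. The same results hold for the excited eigensolutions.

\medskip\noindent
\textbf{Keywords:} stabilization, bilinear control, degenerate parabolic equations, optimal decay, logarithmic integral
\end{abstract}

\section{Introduction}
The exponent $\alpha=2$ is a threshold in the control theory of the operator $\partial_t-\partial_x(x^\alpha\partial_x)$ on $(0,1)$. With an additive control acting away from the origin, null controllability holds for $\alpha<2$ and fails for $\alpha\geq2$ \cite{cmv1}, and its cost blows up as $\alpha\to2^-$ \cite{cmv2}. We ask what can be achieved beyond this threshold for the bilinear system
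\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
u_t-(x^\alpha u_x)_x+p(t)x^{2-\alpha}u=0,&(t,x)\in(0,\infty)\times(0,1),\\[2pt]
u(t,1)=0,\qquad u(0,x)=u_0(x).
\end{array}
\right.
\end{equation}

Since the work of Ball, Marsden and Slemrod \cite{bms}, one does not expect to reach arbitrary states with such a control, and one aims instead at particular trajectories. For $\alpha<2$, system \eqref{sys} is completed by the condition $u(t,0)=0$ if $\alpha<1$, and by $(x^\alpha u_x)(t,0)=0$ if $\alpha\geq1$. The natural target is $\psi_1(t)=e^{-\lambda_1t}\varphi_1$, where $(\lambda_1,\varphi_1)$ is the first eigenpair of the elliptic part. Using the abstract criterion of \cite{acu1}, Cannarsa and Urbani proved the following.

\begin{thm}[\cite{cu}]\label{known}
Let $\alpha\in[0,3/2)$. There are $M,\omega>0$ with the following property. Given $\rho>0$, each $u_0$ sufficiently close to $\varphi_1$ in $L^2(0,1)$ admits a control $p\in L^2_{loc}$ for which
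\begin{equation}\label{dexp}
\|u(t)-\psi_1(t)\|\leq Me^{-\rho e^{\omega t}-\lambda_1t},\qquad t\geq0.
\end{equation}
\end{thm}

In that range the rate \eqref{dexp} is not optimal. Alabau-Boussouira, Cannarsa and Urbani \cite{acu2} showed that $\psi_1$ can be reached exactly, in any given time, from nearby states. The theory was then extended to control operators dominated by the square root of the elliptic part \cite{acu3}, and to global results with several controls on the torus \cite{dpu}. The degenerate examples in \cite{acu2,acu3} all have $\alpha<2$. For $\alpha=2$, the control in \eqref{sys} only multiplies the free solution by a scalar.

We study the case $\alpha>2$. Put $\beta=\alpha-2$ and $\nu=1+1/\beta$. The Liouville change of variable $y=2x^{-\beta/2}/\beta$ turns the elliptic part of \eqref{sys} into
\[
-\partial_y^2+\frac{\nu^2-1/4}{y^2}+\frac{\beta^2}{4}\,p(t)\,y^2,\qquad y>2/\beta.
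\]
This operator has no eigenvalue for $p=0$, while its spectrum is discrete for every constant $p=p_0>0$. We therefore fix $p_0>0$ and take as targets the corresponding eigensolutions, which are trajectories of \eqref{sys}. The abstract results just quoted do not apply. The eigenvalues grow only linearly, so their square roots have no gap, and the control operator has the same order as the elliptic part.

Our main result, Theorem~\ref{main}, shows that estimate \eqref{dexp} nevertheless survives, and that its doubly exponential form is now optimal. The estimate can be achieved exactly when $\omega<(\alpha-2)\sqrt{p_0}$. The lower bound holds for each single initial state other than $\varphi_1$, and no restriction is placed on the size or sign of the control. In fact, we characterize all the achievable superexponential rates by an integral test.

The closest negative results that we know concern linear problems in finite time. They are the lack of null controllability of the heat equation on a half-line \cite{mz} and of the harmonic oscillator controlled from a half-line \cite{dm}, and backward uniqueness in exterior domains \cite{ess}. Closest of all, Dard\'e and Ervedoza \cite{de} proved backward uniqueness on a half-line, without boundary conditions, for the heat equation with a quadratic potential. Like them, we use explicit kernels and complex analysis. Proposition~\ref{uc} below replaces vanishing at a finite time by a sharp decay condition as $t\to\infty$.

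Both halves of the proof depend on the particular potential $x^{2-\alpha}$ chosen in \cite{cu}. For this potential, a transformation of Appell (or lens) type exchanges the control for a motion of the endpoint $x=1$. Such transformations are classical, and they have been used to control Schr\"odinger equations, see \cite{b,bp}. To stabilize, we construct a rapidly decaying solution of a \emph{linear} equation on a larger interval, add it to a multiple of the target, and read off the control from the zero curve of the sum. For the lower bound, we show that every rapidly converging trajectory comes from a rapidly decaying linear solution. The integral test is the logarithmic integral that governs uniqueness in the Stieltjes moment problem (see \cite{k}), written in the variable $e^{2\omega_*t}$.

Section 2 contains the functional setting, the spectral facts and the transformation. The main theorem is stated and proved in Section 3.

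\section{Preliminaries}
From now on $\alpha>2$ and $p_0>0$ are fixed. We write $X=L^2(0,1)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. States and controls are real. We set
\[
\beta=\alpha-2,\qquad\mu(x)=x^{-\beta},\qquad Lf=(x^\alpha f')',\qquad H=-L+p_0\mu,
\]
\[
a_0=\frac{\sqrt{p_0}}{\beta},\qquad\omega_*=\beta\sqrt{p_0},\qquad g=2\omega_*,\qquad\nu=1+\frac1\beta,\qquad e_0=(\nu+1)\omega_*.
\]
The letters $c,C$ denote positive constants that may change from line to line. We shall often use the identities
\begin{equation}\label{id}
x^\alpha\mu'=-\beta x,\qquad x^\alpha(\mu')^2=\beta^2\mu,\qquad Le^{-z\mu}=(\beta^2z^2\mu+\beta z)e^{-z\mu}\quad(z\in\CC).
\end{equation}

\subsection{Solutions and rates}
To make the lower bound as general as possible, we use a weak notion of solution, with no condition at $x=0$.

\begin{dfn}\label{sol}
Let $p\in L^1_{loc}([0,\infty))$. A \emph{solution} of \eqref{sys} is a function $u\in C([0,\infty);X)$ such that
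\[
\langle u(t),\xi\rangle=\langle u_0,\xi\rangle+\int_0^t\langle u(\tau),L\xi-p(\tau)\mu\xi\rangle\,d\tau,\qquad t\geq0,
\]
for every $\xi\in C^2([0,1])$ that vanishes at $x=1$ and near $x=0$. Solutions on $[0,T]$ are defined in the same way.
\end{dfn}

By the product rule, one may let $\xi$ depend on time, with $\xi\in W^{1,1}_{loc}([0,\infty);C^2([0,1]))$ vanishing at $x=1$ and on a fixed neighborhood of $x=0$. The term $\langle u,\xi_t\rangle$ is then added to the integrand.

The controls that we construct are bounded and nonnegative, and for such controls the solution is unique. Indeed, let $u_0=0$ and $\chi_n(x)=\chi_1(nx)$, where $\chi_1$ is smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $n\geq3$, $\chi_nu$ solves a uniformly parabolic Dirichlet problem on $(1/(2n),1)$ with a source in $L^2_{loc}(H^{-1})$, so it is a variational solution. The energy identity gives
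\[
\frac12\frac{d}{dt}\|\chi_nu\|^2\leq\int_0^1x^\alpha(\chi_n')^2u^2\,dx\leq Cn^{2-\alpha}\|u\|^2,
\]
and $u=0$ follows by letting $n\to\infty$.

We shall also consider, on open subsets of $\RR\times(0,\infty)$, the linear equation
\begin{equation}\label{lin}
w_s+Hw=0.
\end{equation}
It is locally uniformly parabolic, with analytic coefficients. Its distribution solutions are therefore smooth \cite{h} and real analytic in the space variable \cite{e}. Their derivatives on a compact set are bounded by a constant times their $L^2$ norm on a neighborhood of that set, and the constant is invariant under translations in $s$.

\begin{dfn}
A \emph{rate} is a nondecreasing function $W:[0,\infty)\to[0,\infty)$ such that $W(t)/t\to\infty$ as $t\to\infty$. We put $W=0$ on $(-\infty,0)$ and
\[
I(W)=\int_0^\infty W(t)e^{-\omega_*t}\,dt\in(0,\infty].
\]
\end{dfn}

\subsection{The spectral problem}
Let $A$ be the Friedrichs extension in $X$ of $H$ defined on $C_c^\infty(0,1)$. Let $A_\infty$ be the Friedrichs extension in $L^2(0,\infty)$ of $H$ defined on $C_c^\infty(0,\infty)$. The second operator can be diagonalized explicitly. For $\eta\in\CC\setminus[1,\infty)$ let
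\[
z(\eta)=a_0\frac{1+\eta}{1-\eta},\qquad G_\eta(x)=(1-\eta)^{-\nu-1}x^{1-\alpha}e^{-z(\eta)\mu(x)}.
\]
Here and below, powers are principal. From \eqref{id} and $Lx^{1-\alpha}=0$ we get
\[
L(x^{1-\alpha}e^{-z\mu})=\beta^2\big(z^2\mu-(\nu+1)z\big)x^{1-\alpha}e^{-z\mu}.
\]
Since $\eta z'(\eta)=(z^2-a_0^2)/(2a_0)$ and $g=2\beta^2a_0$, it follows that
\begin{equation}\label{HG}
(H-e_0)G_\eta=g\,\eta\,\partial_\eta G_\eta.
\end{equation}
The generating function of the Laguerre polynomials $\mathcal L_k^\nu$ \cite[Chapter V]{s} gives, for $|\eta|<1$,
\begin{equation}\label{gen}
G_\eta=\sum_{k\geq0}\eta^k\ell_k,\qquad\ell_k=x^{1-\alpha}e^{-a_0\mu}\mathcal L_k^\nu(2a_0\mu).
\end{equation}
By \eqref{HG}, $H\ell_k=(e_0+gk)\ell_k$. The function $\ell_k$ is flat at $0$, and $|\ell_k|+x|\ell_k'|=O(x^{1-\alpha})$ at infinity. Thus its cut-offs converge in the form norm, and $\ell_k\in D(A_\infty)$. The substitution $y=2a_0\mu(x)$ and the completeness of the Laguerre polynomials show that $(\ell_k)_{k\geq0}$ is an orthogonal basis of $L^2(0,\infty)$, with
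\begin{equation}\label{norm}
\|\ell_k\|^2_{L^2(0,\infty)}=\frac{\Gamma(k+\nu+1)}{k!\,\beta\,(2a_0)^{\nu+1}}\geq c.
\end{equation}

Extension by zero embeds the form domain of $A$ into that of $A_\infty$. Hence $A$ has compact resolvent, and its eigenvalues satisfy
\begin{equation}\label{eig}
\lambda_k\geq e_0+g(k-1),\qquad k\in\NN^*.
\end{equation}
Let $(\varphi_k)$ be an orthonormal basis of corresponding eigenfunctions. We extend each $\varphi_k$ to $(0,\infty)$ as a solution of $H\varphi_k=\lambda_k\varphi_k$. Since $\varphi_k(1)=0$, we have $\varphi_k'(1)\neq0$, and the eigenvalues are simple. The \emph{eigensolutions}
\[
\psi_k(t)=e^{-\lambda_kt}\varphi_k
\]
solve \eqref{sys} with $p\equiv p_0$. The \emph{ground state solution} is $\psi_1$.

Fix $\varepsilon_0\in(0,1/2)$ so small that $\varepsilon_0\leq a_0/8$ and that $1/2\leq r^\beta\leq2$ for $|r-1|\leq\varepsilon_0$.

\begin{prop}\label{basic}
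The following estimates hold.
\begin{enumerate}
\item Let $\mathcal A$ be $A$ or $A_\infty$, and let $0\leq\delta\leq a_0$. In the corresponding $L^2$ norm, for $s\geq0$,
\[
\|e^{\delta\mu}e^{-s\mathcal A}f\|\leq\|e^{\delta\mu}f\|,\qquad\|e^{a_0\tanh(\omega_*s)\mu}e^{-s\mathcal A}f\|\leq\|f\|.
\]
\item $|\varphi_k|+|\varphi_k'|\leq C_ke^{-a_0\mu/2}$ on $(0,2]$.
\item If $|a|\leq\varepsilon_0$ and $|r-1|\leq\varepsilon_0$, then
$\|r^{1/2}e^{-a\mu}\varphi_k(r\,\cdot)-\varphi_k\|\leq C_k(|a|+|r-1|)$.
\item $|\varphi_k|\leq Ce^{C\sqrt{\lambda_k}}$ on $[1,2]$, with $C$ independent of $k$.
\end{enumerate}
\end{prop}

\begin{proof}
1. This is the usual Agmon--Davies argument. Let $\mu_n=\min(\mu,n)$, so that $x^\alpha(\mu_n')^2\leq\beta^2\mu_n$. For $v=e^{-s\mathcal A}f$ and a smooth function $\delta(s)$,
\[
\frac12\frac d{ds}\|e^{\delta\mu_n}v\|^2\leq(\delta'+\beta^2\delta^2-p_0)\int\mu_ne^{2\delta\mu_n}v^2\,dx.
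\]
The first factor on the right is nonpositive for constant $\delta\in[0,a_0]$, and zero for $\delta=a_0\tanh(\omega_*s)$. Let $n\to\infty$.

2. By the first item, $e^{\delta\mu}\varphi_k\in X$ for all $\delta<a_0$. Hence $(x^\alpha\varphi_k')'=(p_0\mu-\lambda_k)\varphi_k$ is integrable near $0$, and $x^\alpha\varphi_k'$ has a limit there. The limit is zero because $x^{\alpha/2}\varphi_k'\in X$. Integrating from $0$ gives $\varphi_k'=O(e^{-\delta\mu})$ for every $\delta<a_0$. Then $\varphi_k$ has a limit at $0$, which must be zero, and a second integration concludes.

3. By the second item, the derivatives of $r^{1/2}e^{-a\mu(x)}\varphi_k(rx)$ with respect to $a$ and $r$ are bounded on $(0,1)$ by $C_k\mu e^{-a_0\mu/8}$.

4. The function $\mathcal E=\lambda_k\varphi_k^2+(x^\alpha\varphi_k')^2$ satisfies $\int_{1/2}^1\mathcal E\leq2\lambda_k$, and $|\mathcal E'|\leq C\sqrt{\lambda_k}\,\mathcal E$ on $[1/2,2]$. Apply Gronwall's lemma.
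\end{proof}

\subsection{The control as a moving boundary}
\begin{prop}\label{lens}
On a time interval, let $a\in W^{1,1}_{loc}$ and $r,s\in C^1$, with $r>0$, satisfy
\begin{equation}\label{ode}
r'=2\beta ar,\qquad s'=r^{-\beta},\qquad p=a'+\beta^2a^2+p_0r^{-2\beta}.
\end{equation}
Let $u$ and $U$ be related by
\begin{equation}\label{tr}
u(t,x)=r(t)^{1/2}e^{-a(t)\mu(x)}\,U\big(s(t),r(t)x\big).
\end{equation}
If $U$ is a smooth solution of \eqref{lin}, then $u_t-Lu+p\mu u=0$ for almost every $t$. Conversely, if $u$ is a solution of \eqref{sys}, then $U$ solves \eqref{lin} in the interior of $\{(s(t),y):0<y<r(t)\}$.
\end{prop}

\begin{proof}
Write $y=rx$. For smooth $U$, \eqref{id} and \eqref{ode} give
\begin{align*}
u_t&=r^{1/2}e^{-a\mu}\big[(\beta a-a'\mu(x))U+2\beta ayU_y+r^{-\beta}U_s\big],\\
Lu&=r^{1/2}e^{-a\mu}\big[(\beta a+\beta^2a^2\mu(x))U+2\beta ayU_y+r^{-\beta}LU\big].
\end{align*}
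Since $\mu(x)=r^\beta\mu(y)$, we obtain $u_t-Lu+p\mu u=r^{1/2-\beta}e^{-a\mu}(U_s+HU)$.

For the converse, let $\Phi$ be a test function in the moving domain and put $\xi=r^{1/2}e^{a\mu}\Phi(s,rx)$. The same computation gives $\xi_t+L\xi-p\mu\xi=r^{1/2-\beta}e^{a\mu}(\Phi_s-H\Phi)$. As $dy\,ds=r^{1-\beta}dx\,dt$,
\[
\iint U(\Phi_s-H\Phi)\,dy\,ds=\iint u(\xi_t+L\xi-p\mu\xi)\,dx\,dt=0.\qedhere
\]
\end{proof}

\section{Main result}
\begin{thm}\label{main}
Let $\alpha>2$, $p_0>0$, $j\in\NN^*$, and let $W$ be a rate.
\begin{itemize}
\item[(i)] Suppose that $I(W)<\infty$. Then there are $R,M>0$ such that, whenever $\|u_0-\varphi_j\|<R$, there is a smooth control $p\geq p_0/2$ for which \eqref{sys} has a unique solution, and
\begin{equation}\label{est}
|p(t)-p_0|+e^{\lambda_jt}\|u(t)-\psi_j(t)\|\leq M\|u_0-\varphi_j\|\,e^{-W(t)},\qquad t\geq0.
\end{equation}
\item[(ii)] Suppose that $I(W)=\infty$. Let $u$ be a solution of \eqref{sys} with $u_0\in X$ and $p\in L^1_{loc}([0,\infty))$. If
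\[
\|u(t)-\psi_j(t)\|=O(e^{-W(t)})\qquad\text{as }t\to\infty,
\]
then $u_0=\varphi_j$, $u\equiv\psi_j$, and $p=p_0$ almost everywhere.
\end{itemize}
\end{thm}

For instance, the rate $W(t)=e^{\omega_*t}(t+t_0)^{-\gamma}$, with $\gamma\geq0$ and $t_0$ large, can be achieved if and only if $\gamma>1$. The comparison with Theorem~\ref{known} and with \cite{acu2} is as follows.

\begin{cor}\label{cor}
Let $\alpha>2$ and $p_0,\rho,\omega>0$.
\begin{enumerate}
\item If $\omega<(\alpha-2)\sqrt{p_0}$, every $u_0\in X$ with $\langle u_0,\varphi_1\rangle>0$ admits a bounded positive control for which \eqref{dexp} holds, with $M$ depending on $u_0$, $\rho$ and $\omega$. For $u_0$ sufficiently close to $\varphi_1$ one can take $M=1$.
\item If $\omega\geq(\alpha-2)\sqrt{p_0}$ and $u_0\neq\varphi_1$, then \eqref{dexp} fails for every $M$ and every $p\in L^1_{loc}([0,\infty))$.
\item If a solution on $[0,T]$ with $p\in L^1(0,T)$ satisfies $u(T)=\psi_j(T)$, then $u_0=\varphi_j$ and $p=p_0$ almost everywhere.
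\end{enumerate}
\end{cor}

Each part of the theorem is deduced from a statement on the linear equation \eqref{lin}.

\subsection{Rapidly decaying solutions of the linear equation}
\begin{prop}\label{ext}
Let $W$ be a rate with $I(W)<\infty$. There are $\delta,C>0$ and a linear map $S$, from $X$ to the real smooth solutions of \eqref{lin} in $(0,\infty)\times(0,2)$, such that
\begin{align}
&(Sf)(s)=e^{-sA}f\quad\text{on }(0,1),&&0<s\leq1,\label{S1}\\
&\|e^{\delta\mu}(Sf)(s)\|_{L^2(0,2)}\leq Ce^{-W(s)}\|f\|,&&s\geq1/4.\label{S2}
\end{align}
\end{prop}

\begin{proof}
Take $\delta=a_0\min\{1/10,\tanh(\omega_*/4)\}$.

\emph{Step 1: extension across $x=1$.} By \eqref{eig} and item 4 of Proposition~\ref{basic}, the series
\[
w^0(s)=\sum_{k\geq1}e^{-\lambda_ks}\langle f,\varphi_k\rangle\varphi_k
\]
converges in $L^2(0,2)$, locally uniformly for $s>0$. It solves \eqref{lin} and equals $e^{-sA}f$ on $(0,1)$. By items 1 and 4, $\|e^{\delta\mu}w^0(s)\|_{L^2(0,2)}\leq C\|f\|$ for $s\geq1/4$.

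Let $v_0$ be the extension of $w^0(1)$ by zero to $(0,\infty)$. We shall construct a solution $v$ of \eqref{lin} in $(0,\infty)\times(0,2)$, linear in $f$, which equals $e^{-sA_\infty}v_0$ for small $s$ and satisfies
\begin{equation}\label{vb}
\|e^{\delta\mu}v(s)\|_{L^2(0,2)}\leq Ce^{-W(s+1)}\|f\|,\qquad s\geq0.
\end{equation}
This suffices. Indeed, set $(Sf)(s)=w^0(s)$ for $s\leq1$ and $(Sf)(s)=\Re v(s-1)$ for $s>1$. This function is continuous in $L^2(0,2)$ at $s=1$. It is therefore a distribution solution across $s=1$, and hence smooth.

\emph{Step 2: an outer function.} For $y\geq0$ put
\[
h(y)=2W\big(1+g^{-1}\log(4y^2+16)\big).
\]
Since $g=2\omega_*$, the assumption $I(W)<\infty$ gives $\int_0^\infty h(y)(1+y^2)^{-1}dy<\infty$. Let $\Phi$ be holomorphic in $\{\Re\theta>0\}$, with real part equal to the Poisson integral of $iy\mapsto h(|y|)$. Seen from $\theta$, the set $\{iy:|y|\geq|\theta|\}$ has harmonic measure $1/2$. As $h$ is nonnegative and nondecreasing, $\Re\Phi(\theta)\geq h(|\theta|)/2$. Therefore
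\[
E(\zeta)=\exp\big(-\Phi(\sqrt{4-\zeta})\big)
\]
is holomorphic and has no zeros in $\CC\setminus[4,\infty)$. It satisfies $|E|\leq1$ and
\begin{equation}\label{Eb}
|E(\zeta)|\leq e^{-W(s+1)}\qquad\text{whenever }|\zeta|\geq e^{gs}/4.
\end{equation}

Write $v_0=\sum_kc_k\ell_k$. By \eqref{norm}, $|c_k|\leq C\|f\|$, so $F(\zeta)=\sum_{k\geq0}c_k\zeta^{-k}$ is holomorphic for $|\zeta|>1$. Expand $F/E$ in Laurent series in $1<|\zeta|<4$, and let $P$ be the sum of the terms of degree at most $0$. Then $P$ is holomorphic for $|\zeta|>1$. Cauchy's estimates on $|\zeta|=3/2$ give $|F|+|P|\leq C\|f\|$ for $|\zeta|\geq2$. The function
\[
N=EP-F=E\cdot(P-F/E)
\]
extends holomorphically to $\CC\setminus[4,\infty)$, with $N(0)=0$. It satisfies $|N|\leq C\|f\|$ for $|\zeta|\geq2$, and then everywhere by the maximum principle.

\emph{Step 3: a contour integral.} Let $\Gamma$ be the positively oriented boundary of the quadrilateral with vertices $1$, $i/2$, $-1/2$, $-i/2$. On $\Gamma$ we have $|\eta|\geq1/4$ and $\operatorname{dist}(\eta,[0,\infty))\geq c|1-\eta|$. On the closed quadrilateral we have $1-|\eta|\geq|1-\eta|/3$, so that
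\[
\Re z(\eta)=a_0\frac{1-|\eta|^2}{|1-\eta|^2}\geq\frac{a_0}{3|1-\eta|}\geq\frac{a_0}9+\frac{a_0}{6|1-\eta|}.
\]
Consequently $e^{\delta\mu}|G_\eta|\leq C$ there, for $0<x\leq2$. Moreover, $G_\eta(x)$ and all its derivatives vanish to infinite order as $\eta\to1$ in the quadrilateral, locally uniformly in $x$. Define
\begin{equation}\label{v}
v(s)=e^{-sA_\infty}v_0+e^{-e_0s}J(s),\qquad J(s)=\frac1{2\pi i}\int_\Gamma N(e^{gs}\eta)\,G_\eta\,\frac{d\eta}\eta.
\end{equation}

By Cauchy's estimates, $\partial_s[N(e^{gs}\eta)]=g\eta\,\partial_\eta[N(e^{gs}\eta)]$ is $O(|1-\eta|^{-1})$ on $\Gamma$. We may thus differentiate under the integral and integrate by parts in $\eta$, with no contribution from $\eta=1$. By \eqref{HG}, this gives $J_s=-(H-e_0)J$. So $v$ solves \eqref{lin}.

If $e^{gs}<4$, the integrand is holomorphic inside $\Gamma$, because $N(0)=0$, and it is continuous up to $\Gamma$. Hence $J(s)=0$. For $e^{gs}\leq8$, estimate \eqref{vb} follows from item 1 of Proposition~\ref{basic} and the bound on $N$.

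If $e^{gs}\geq8$, the series of $F(e^{gs}\eta)$ converges uniformly on $\Gamma$, and \eqref{gen} gives
\[
\frac{e^{-e_0s}}{2\pi i}\int_\Gamma F(e^{gs}\eta)G_\eta\frac{d\eta}\eta=\sum_{k\geq0}c_ke^{-(e_0+gk)s}\ell_k=e^{-sA_\infty}v_0.
\]
The first term of \eqref{v} is therefore cancelled, and
\[
v(s)=\frac{e^{-e_0s}}{2\pi i}\int_\Gamma(EP)(e^{gs}\eta)\,G_\eta\,\frac{d\eta}\eta.
\]
Now \eqref{vb} follows from \eqref{Eb} and the bound on $P$.
\end{proof}

\subsection{Stabilization}
\begin{proof}[Proof of Theorem~\ref{main}(i)]
Write $\varphi=\varphi_j$, $\lambda=\lambda_j$, $\kappa=\varphi'(1)\neq0$ and $\varepsilon=\|u_0-\varphi\|$. We may assume that $\varepsilon>0$, and we take $\varepsilon$ small. Let $S$ and $\delta$ be given by Proposition~\ref{ext} for the rate $W(s+1)+(\lambda+1)s$. For a parameter $m$ with $|m-1|\leq2\varepsilon$, to be chosen in Step 2, set
\[
f=u_0-m\varphi,\qquad w=Sf,\qquad U(s,y)=me^{-\lambda s}\varphi(y)+w(s,y).
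\]
All the constants below are independent of $u_0$ and $m$. Let
\[
d(s)=\varepsilon e^{-W(s+1/2)-s},
\]
and note that $\int_s^\infty d\leq d(s)$. Since $\|f\|\leq3\varepsilon$, estimate \eqref{S2} and interior regularity give, for $s\geq1/2$,
\begin{equation}\label{wb}
e^{\lambda s}\|e^{\delta\mu}w(s)\|_{L^2(0,2)}+\max_{k+l\leq2}\ \sup_{|y-1|\leq1/2}\big|\partial_s^k\partial_y^l(e^{\lambda s}w)\big|\leq Cd(s).
\end{equation}

\emph{Step 1: the control.} Fix a small closed interval centered at $1$ on which $\varphi'\neq0$. By \eqref{wb}, for small $\varepsilon$ and all $s\geq1/2$, the function $e^{\lambda s}U(s,\cdot)=m\varphi+e^{\lambda s}w$ has exactly one zero $\hat r(s)$ in this interval. By the implicit function theorem, $\hat r$ is smooth in $s$, continuous in $m$, and
\begin{equation}\label{rb}
|\hat r-1|+|\hat r'|+|\hat r''|\leq Cd(s),\qquad\hat r(s)-1=-\frac{e^{\lambda s}w(s,1)}\kappa+O(\varepsilon d(s)).
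\end{equation}
By \eqref{S1}, $\hat r=1$ on $[1/2,1]$. We set $\hat r=1$ on $[0,1/2]$ as well.

Let $s(t)$ be the inverse of $t(s)=\int_0^s\hat r^\beta$. Put $r(t)=\hat r(s(t))$, and define $a$ and $p$ by \eqref{ode}. These functions are smooth, and \eqref{rb} gives
\begin{equation}\label{ab}
|r-1|+|a|+|p-p_0|+|s-t-\tau(m)|\leq Cd(s),\qquad\tau(m):=\int_0^\infty(1-\hat r^\beta)\,ds=O(\varepsilon).
\end{equation}
For small $\varepsilon$ we thus have $p\geq p_0/2$, $|a|r^\beta\leq\delta/2$ and $|s-t|\leq1/2$. In particular,
\begin{equation}\label{db}
d(s(t))\leq\varepsilon e^{-W(t)}.
\end{equation}

Define $u$ by \eqref{tr}. For $t\leq1$ we have $u(t)=e^{-tA}u_0$. For $t>0$, $u$ is smooth on $(0,1]$, vanishes at $x=1$, and solves the equation by Proposition~\ref{lens}. The weighted bound in \eqref{wb} and item 2 of Proposition~\ref{basic} show that the $L^2$ norm of $u(t)$ on $(0,x)$ tends to zero with $x$, locally uniformly for $t\geq1/2$. Hence $u\in C([0,\infty);X)$, and $u$ is the unique solution of \eqref{sys}.

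\emph{Step 2: the choice of $m$.} The two times $s$ and $t$ differ asymptotically by $\tau(m)$. To converge to $\psi_j$, rather than to a multiple of it, we need $me^{-\lambda\tau(m)}=1$. Green's formula on $(0,1)$ gives
\[
\frac d{ds}\big(e^{\lambda s}\langle w(s),\varphi\rangle\big)=-\kappa\,e^{\lambda s}w(s,1).
\]
There is no contribution from $x=0$, as one sees by testing with $\chi_n\varphi$ and using item 2 of Proposition~\ref{basic}. Integrating over $(1,\infty)$ and using \eqref{S1}, we find $\int_1^\infty e^{\lambda s}w(s,1)\,ds=\langle f,\varphi\rangle/\kappa$. Then \eqref{rb} yields $\tau(m)=\beta\kappa^{-2}\langle f,\varphi\rangle+O(\varepsilon^2)$, that is,
\[
\log m-\lambda\tau(m)=(m-1)+\frac{\lambda\beta}{\kappa^2}\big(m-1-\langle u_0-\varphi,\varphi\rangle\big)+O(\varepsilon^2).
\]
The left-hand side is continuous in $m$. Since $\lambda\beta>0$, for small $\varepsilon$ it is positive at $m=1+2\varepsilon$ and negative at $m=1-2\varepsilon$. We choose $m$ so that it vanishes. By \eqref{ab}, $me^{-\lambda(s-t)}=1+O(d(s))$.

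\emph{Step 3: the estimate.} For $t\leq1$, \eqref{est} is immediate. For $t\geq1$ we write
\[
e^{\lambda t}u(t)=me^{-\lambda(s-t)}\,r^{1/2}e^{-a\mu}\varphi(r\,\cdot)+e^{\lambda t}r^{1/2}e^{-a\mu}w(s,r\,\cdot).
\]
By \eqref{ab} and item 3 of Proposition~\ref{basic}, the first term is $\varphi+O(d(s))$ in $X$. The norm of the second is $e^{\lambda t}\|e^{-ar^\beta\mu}w(s)\|_{L^2(0,r)}$, which is $O(d(s))$ by \eqref{wb}. Together with \eqref{ab} and \eqref{db}, this proves \eqref{est}.
\end{proof}

\subsection{Unique continuation from infinite time}
In this subsection and the next, $W$ is a rate with $I(W)=\infty$. We call a function on a half-line $(t_0,\infty)$ \emph{negligible} if its modulus is at most $Ce^{-cW(t-C)}$ for some $c,C>0$. Since $W(t)/t\to\infty$, this property is preserved by sums, bounded shifts of the variable, multiplication by exponentials $e^{Ct}$, and integration from $t$ to $\infty$.

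We use two classical theorems, both found in \cite[Chapter III]{k}. First, a bounded holomorphic function $\Psi\not\equiv0$ on a half-plane $\Re\zeta>\sigma$, continuous up to the boundary, satisfies
\begin{equation}\label{logint}
\int_\RR\frac{\log|\Psi(\sigma+iy)|}{1+y^2}\,dy>-\infty.
\end{equation}
Second, by the Paley--Wiener theorem, a function in $L^2(\RR)$ has compact support if its Fourier transform extends to an entire function of exponential type.

\begin{prop}\label{uc}
Let $b>0$ and let $w$ solve \eqref{lin} in $(s_0,\infty)\times(0,b)$, with no boundary condition. If $\|e^{-a_0\mu/2}w(s)\|_{L^2(0,b)}$ is negligible, then $w\equiv0$.
\end{prop}

\begin{proof}
By translation in time, it is enough to assume $s_0<0$ and prove that $w(0,\cdot)=0$. Let $\chi$ be smooth, equal to $1$ on $(0,b/3]$ and to $0$ on $[b/2,b)$. Define
\begin{align*}
f(s,\eta)&=e^{e_0s}\int_0^b\chi\,w(s)\,G_\eta\,dx,&&|\eta|\leq1/4,\\
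k(s,\eta)&=e^{e_0s}\int_0^bw(s)\big(2x^\alpha\chi'\partial_xG_\eta+(L\chi)G_\eta\big)\,dx,&&\eta\in\CC\setminus[1,\infty).
\end{align*}
For $|\eta|\leq1/4$ we have $\Re z(\eta)\geq3a_0/5>a_0/2$. The second integrand is supported in $[b/3,b/2]$, and $|z(\eta)|\leq a_0+2a_0/|1-\eta|$. Hence there is a negligible function $n$ such that
\begin{equation}\label{fk}
|f(s,\eta)|\leq n(s),\qquad|k(s,\eta)|\leq n(s)\,e^{C/|1-\eta|}.
\end{equation}
Testing \eqref{lin} with $e^{e_0s}\chi G_{e^{gs}\eta}$ and using \eqref{HG}, we obtain
\begin{equation}\label{df}
\frac d{ds}f(s,e^{gs}\eta)=k(s,e^{gs}\eta)\qquad\text{as long as }e^{gs}|\eta|\leq1/4.
\end{equation}
To justify this at $x=0$, insert the cut-offs $\chi_n$. The error terms tend to zero because $\Re z\geq3a_0/5$.

\emph{Step 1: an identity.} On the slit disc $\Omega=\{|\eta|<1/4\}\setminus[0,\infty)$ consider the holomorphic function
\[
F(\eta)=f(0,\eta)+\int_0^\infty k(s,e^{gs}\eta)\,ds.
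\]
We claim that $F\equiv0$. Write $\eta=-\theta^{-2}$, with $\Re\theta>0$ and $|\theta|>2$. For $T>0$,
\[
|1-T\eta|=\frac{|\theta+i\sqrt T|\,|\theta-i\sqrt T|}{|\theta|^2}\geq\frac{\Re\theta}{|\theta|},
\]
because both factors in the numerator are at least $\Re\theta$ and one is at least $|\theta|$. Let $\sigma=\omega_*^{-1}\log(|\theta|/2)$, so that $e^{g\sigma}|\eta|=1/4$. By \eqref{df},
\[
F(\eta)=f(\sigma,e^{g\sigma}\eta)+\int_\sigma^\infty k(s,e^{gs}\eta)\,ds.
\]
Therefore \eqref{fk} gives, for some $C_1>0$,
\[
|F(-\theta^{-2})|\leq C\exp\Big(-cW\big(\omega_*^{-1}\log|\theta|-C\big)+C_1\frac{|\theta|}{\Re\theta}\Big).
\]
To absorb the last term, take $\theta=\zeta+\sqrt\zeta$ with $\Re\zeta\geq3$. Then $|\zeta|\leq|\theta|\leq2|\zeta|$ and $\Re\theta\geq\Re\sqrt\zeta\geq\sqrt{|\zeta|/2}$, so that $|\theta|/\Re\theta\leq4\Re\sqrt\zeta$. The function
\[
\Psi(\zeta)=F\big(-(\zeta+\sqrt\zeta)^{-2}\big)\,e^{-4C_1\sqrt\zeta}
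\]
is holomorphic in a neighborhood of $\{\Re\zeta\geq3\}$, and on this half-plane
\[
|\Psi(\zeta)|\leq C\exp\big(-cW(\omega_*^{-1}\log|\zeta|-C)\big).
\]
Thus $\Psi$ is bounded. The substitution $y=e^{\omega_*t}$ and the assumption $I(W)=\infty$ show that \eqref{logint} fails on the line $\Re\zeta=3$. Hence $\Psi\equiv0$, and $F\equiv0$ because $\Omega$ is connected.

\emph{Step 2: $w(0,\cdot)$ vanishes near the origin.} The function
\[
\Lambda(z)=\int_0^b\chi(x)w(0,x)\,x^{1-\alpha}e^{-z\mu(x)}\,dx
\]
is holomorphic for $\Re z>a_0/2$ and bounded for $\Re z\geq3a_0/4$. Let $\eta\in(-1/4,0)$, so that $z=z(\eta)$ ranges over $(3a_0/5,a_0)$. By Step 1,
\begin{equation}\label{La}
\Lambda(z)=(1-\eta)^{\nu+1}f(0,\eta)=-\int_0^\infty(1-\eta)^{\nu+1}k(s,e^{gs}\eta)\,ds.
\end{equation}
For $T=e^{gs}\geq1$ we have $(1-\eta)^{\nu+1}G_{T\eta}=D^{-\nu-1}x^{1-\alpha}e^{-z_T\mu}$, where
\[
D=\frac{1-T\eta}{1-\eta}=1+(T-1)\frac{a_0-z}{2a_0},\qquad z_T=\frac{z+a_0}D-a_0.
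\]
These expressions are holomorphic in $z$ on the whole half-plane $\Re z<a_0$. There $\Re D\geq1$, and so $|D^{-\nu-1}|\leq1$ and $|z_T|\leq|z|+2a_0$. Since $k$ only involves $x\in[b/3,b/2]$, the right-hand side of \eqref{La} extends holomorphically to $\Re z<a_0$, with the bound $Ce^{C|z|}$. It follows that $\Lambda$ is entire and of exponential type.

The change of variable $\sigma=\mu(x)$ shows that $y\mapsto\Lambda(a_0+iy)$ is the Fourier transform of the $L^2$ function
\[
\sigma\mapsto\beta^{-1}e^{-a_0\sigma}\chi(\sigma^{-1/\beta})\,w(0,\sigma^{-1/\beta})\,\mathbf 1_{\{\sigma>\mu(b)\}}.
\]
This function has compact support, which means that $w(0,x)=0$ for small $x$. By analyticity in $x$, $w(0,\cdot)=0$ on $(0,b)$.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Write $\varphi=\varphi_j$, $\lambda=\lambda_j$, $q=p-p_0$ and $v(t)=e^{\lambda t}u(t)-\varphi$. By assumption, $\|v(t)\|\leq n(t)$ for a nonincreasing negligible function $n$.

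\emph{Step 1: a primitive of $q$ is negligible.} Fix $\xi\in C_c^\infty(0,1)$ with $\xi\varphi\geq0$ and $\xi\varphi\not\equiv0$. For $t_1\geq0$ let $Q_1(t)=\int_{t_1}^tq$. We use the test function $e^{\lambda t}e^{Q_1(t)\mu}\xi$, which removes $q$ from the equation. Since $H\varphi=\lambda\varphi$, we get
\[
\frac d{dt}\langle\varphi+v,e^{Q_1\mu}\xi\rangle=\big\langle v,(\lambda-H)(e^{Q_1\mu}\xi)\big\rangle.
\]
Suppose that $t\in[t_1,t_1+1]$ and that $|Q_1|\leq1$ on $[t_1,t]$. Integrating, and using $\mu\geq1$ and the sign of $\xi\varphi$, we find
\[
c|Q_1(t)|\leq\big|\langle\varphi,(e^{Q_1(t)\mu}-1)\xi\rangle\big|\leq Cn(t_1).
\]
For large $t_1$, a continuity argument now gives $|Q_1|\leq Cn(t_1)$ on all of $[t_1,t_1+1]$. Summing over unit intervals, we see that the improper integral
\[
Q(t)=-\int_t^\infty q,\qquad t\geq0,
\]
converges and is negligible.

\emph{Step 2: the moving boundary.} We solve \eqref{ode} in the form $r=e^{Y_1}$, $a=Y_2+Q$. The equations for $Y=(Y_1,Y_2)$ are
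\[
Y_1'=2\beta(Y_2+Q),\qquad Y_2'=p_0(1-e^{-2\beta Y_1})-\beta^2(Y_2+Q)^2.
\]
We write them as $Y'=\mathcal F(Y,Q)$, where $\mathcal F$ is smooth and $\mathcal F(0,0)=0$. Let $K$ be a Lipschitz constant of $\mathcal F$ on $\{|Y|\leq1,\ |Q|\leq1\}$, for the norm $|Y|+|Q|$.

Since $e^{2Kt}Q$ is negligible, there is a positive negligible function $n_1\geq|Q|$ such that $e^{2Kt}n_1(t)$ is nonincreasing. Then $\int_t^\infty n_1\leq n_1(t)/(2K)$. Choose $t_0$ with $n_1(t_0)\leq1$. The map
\[
Y\longmapsto-\int_t^\infty\mathcal F(Y,Q)
\]
preserves the set of continuous functions on $[t_0,\infty)$ with $|Y|\leq n_1$. It is a contraction, with constant $1/2$, for the norm $\sup|Y|/n_1$. We continue its fixed point backward as a solution of the differential equation, on a maximal interval $\mathcal J$, relatively open in $[0,\infty)$. Setting
\[
s(t)=t-\int_t^\infty(r^{-\beta}-1),
\]
we obtain a solution of \eqref{ode} on $\mathcal J$. The functions $a$, $r-1$ and $s-t$ are negligible on $[t_1,\infty)$ for every $t_1\in\mathcal J$.

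\emph{Step 3: the boundary does not move.} Call $t_1\in\mathcal J$ \emph{good} if $|a|$, $|r-1|$ and $|s-t|$ are at most $\varepsilon_0$ on $[t_1,\infty)$. All large times are good. We claim that, if $t_1$ is good, then
\begin{equation}\label{triv}
r=1,\quad a=0,\quad s=t,\quad u=\psi_j,\quad p=p_0\ \text{a.e.}\qquad\text{on }[t_1,\infty).
\end{equation}

Define $U$ by \eqref{tr}, and let $w(s,y)=U(s,y)-e^{-\lambda s}\varphi(y)$. By Proposition~\ref{lens}, $w$ solves \eqref{lin} for $s=s(t)>s(t_1)$ and $0<y<r(t)$. Since $r>1/2$ and $|a|r^\beta\leq a_0/2$,
\[
\|e^{-a_0\mu/2}w(s)\|_{L^2(0,1/2)}\leq\|e^{-ar^\beta\mu}w(s)\|_{L^2(0,r)}=\|u(t)-e^{-\lambda s}r^{1/2}e^{-a\mu}\varphi(r\,\cdot)\|.
\]
By item 3 of Proposition~\ref{basic}, the right-hand side is at most
\[
\|u(t)-\psi_j(t)\|+C(|a|+|r-1|+|s-t|),
\]
which is negligible. Proposition~\ref{uc} gives $w=0$ for $y<1/2$, and analyticity extends this to $y<r(t)$. Thus
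\[
u(t,x)=r^{1/2}e^{-a\mu(x)-\lambda s}\varphi(rx),\qquad t\geq t_1.
\]
By Proposition~\ref{lens}, this function solves the equation up to $x=1$ for almost every $t$. Multiply the equation by a test function with $\xi(1)=0$ and $\xi'(1)=1$, and integrate by parts. Comparison with Definition~\ref{sol} gives $u(t,1)=0$, that is, $\varphi(r(t))=0$. The zeros of $\varphi$ in $(0,\infty)$ are isolated, and $r$ is continuous and tends to $1$. Hence $r\equiv1$, and \eqref{triv} follows from \eqref{ode}.

\emph{Step 4: conclusion.} Let $T$ be the infimum of the good times. By \eqref{triv}, $Q=0$ and $Y=0$ on $(T,\infty)$. Hence $T\in\mathcal J$, and $a$, $r-1$ and $s-t$ vanish on $[T,\infty)$. If $T>0$, then by continuity some earlier times are good, which is impossible. So $T=0$, and \eqref{triv} holds on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $W(t)=\rho e^{\omega t}$ we have $I(W)<\infty$ exactly when $\omega<\omega_*$. This proves item 2 and the local assertion of item 1. For item 3, extend $p$ by $p_0$ and $u$ by $\psi_j$ beyond $T$, and apply Theorem~\ref{main}(ii) with $W(t)=e^{\omega_*t}$.

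It remains to treat an arbitrary $u_0$ with $m_0=\langle u_0,\varphi_1\rangle>0$. Fix $\omega'\in(\omega,\omega_*)$, and let $R$ be given by Theorem~\ref{main}(i) for $j=1$ and the rate $e^{\omega't}$. Choose positive numbers $m_1,\dots,m_n$, with $m_n=1$, such that $|m_{i-1}/m_i-1|<R$.

With the control $p_0$ we have $e^{\lambda_1t}u(t)\to m_0\varphi_1$. Suppose that some control gives $e^{\lambda_1t}u(t)\to m_{i-1}\varphi_1$. Then $\|e^{\lambda_1T}u(T)/m_i-\varphi_1\|<R$ at some time $T$. The system is autonomous and linear in $u$, so switching at time $T$ to the control of Theorem~\ref{main}(i) gives $e^{\lambda_1t}u(t)\to m_i\varphi_1$. After the last switch,
\[
\|e^{\lambda_1t}u(t)-\varphi_1\|\leq C\exp\big(-e^{\omega'(t-T)}\big),\qquad t\geq T.
\]
Since $\omega'>\omega$, this implies \eqref{dexp}.
\end{proof}

\end{document}
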